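# A SHORT CONVERGENCE PROOF FOR LAVRENTIEV REGULARIZATION OF SYMMETRIC LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Morigi, Reichel, and Sgallari proved that Lavrentiev regularization of a consistent linear system with a symmetric positive semidefinite matrix converges to the minimal-norm solution when the residual norm is set to $\varepsilon^s$. Here $\varepsilon$ bounds the error in the data and $0<s<1$. This note obtains their theorem by taking norms in a single identity for the error. The proof needs no resolvent estimates, no regularized solution for exact data, and no compactness. For a fixed matrix it gives the rate $\mathcal O(\varepsilon^{\min\{s,1-s\}})$. A second short argument covers bounded self-adjoint positive semidefinite operators on a Hilbert space, without a smoothness assumption on the solution.

*AMS subject classification:* 65F22, 65J20, 47A52.

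*Key words:* Ill-posed problem, Lavrentiev regularization, discrepancy principle, pseudo-inverse.

## 1 Introduction

Consider a linear system

$$Hx=g,\qquad H\in\mathbb R^{n\times n},\qquad x,g\in\mathbb R^n, \tag{1.1}$$

whose matrix is symmetric, positive semidefinite, and possibly singular. The data are known only approximately:

$$g=\hat g+e,\qquad \hat g\in\operatorname{range}(H),\qquad \|e\|\le\varepsilon. \tag{1.2}$$

The aim is to recover $\hat x=H^\dagger\hat g$, the minimal-norm solution for exact data. Here $H^\dagger$ is the Moore–Penrose pseudo-inverse, and $\|\cdot\|$ is the Euclidean norm or the operator norm that it induces.

In Lavrentiev's method one solves

$$\Big(H+\frac1\beta I\Big)x=g,\qquad \beta>0. \tag{1.3}$$

Morigi, Reichel, and Sgallari [8] fix $0<s<1$ and select $\beta=\beta_\varepsilon$ by the modified discrepancy principle

$$\|g-Hx\|=\varepsilon^s. \tag{1.4}$$

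Their main convergence result [8, Theorem 2.2] states that the resulting solutions $x=x_{\beta_\varepsilon}$ satisfy

$$\lim_{\varepsilon\searrow0}\ \sup_{\|g-\hat g\|\le\varepsilon}\|x_{\beta_\varepsilon}-\hat x\|=0. \tag{1.5}$$

As in [8], solvability of (1.4) is a hypothesis, so the supremum runs over those $g$ for which $\beta_\varepsilon$ exists; see Remark 2.1.

Rules of this kind have a long history. Al'ber and Ryazantseva [1] studied a residual principle for monotone mappings. Groetsch and Guacaneme [4] showed that convergence may fail for $s=1$ and analyzed Arcangeli's rule instead, and George and Nair [3] extended this analysis to a class of rules.

Three proofs are closest to the present work.

- The proof in [8] introduces the regularized solution for exact data and compares it with both $x$ and $\hat x$. It uses two resolvent bounds and a duality argument based on a representation $\hat x=H\hat z$. In Hilbert space this representation is an extra assumption, which [8, Remark 2.2] notes can be avoided by weak compactness.
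- Hoang and Ramm [5, Theorem 5] show that $\beta_\varepsilon\to\infty$ and $\varepsilon\beta_\varepsilon\to0$, and then invoke the convergence theorem for exact data.
- Hofmann, Kaltenbacher, and Resmerita [6, Section 2] treat a sequential version of the rule. They bound the parameter and the solutions, extract a weakly convergent subsequence, identify its limit, and deduce strong convergence.

The last two proofs also apply to nonlinear monotone operators, which we do not consider.

Our proof for matrices rests on a simple observation. The residual determines the part of the error in the range of $H$, and the part in the null space is exactly $\beta$ times the corresponding part of $e$. The orthogonal splitting is standard, and the importance of the null space for Lavrentiev's method is well known [5, Remark 4], [7, Section 4]. The relation $\|x\|=\beta\varepsilon^s$, by which we eliminate $\beta$, is used in the same way in [8]. We have not found the resulting direct proof in the literature.

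Section 2 proves (1.5) for matrices, Section 3 treats operators on a Hilbert space, and Section 4 compares the arguments with the earlier ones. Neither proof relies on a result from the papers cited.

## 2 An identity for the error

The following theorem contains [8, Theorem 2.2]. It does not require $H$ to be semidefinite.

**Theorem 2.1.** *Let $H\in\mathbb R^{n\times n}$ be symmetric, and let $0<s<1$ and $0<\varepsilon<1$. Assume that $g$, $\beta$, and $x$ satisfy (1.2)–(1.4). Then*

$$\|x-\hat x\|\le\frac{\|H^\dagger\|(\varepsilon+\varepsilon^s)+\varepsilon^{1-s}\|\hat x\|}{1-\varepsilon^{1-s}}. \tag{2.1}$$

*In particular, (1.5) holds.*

*Proof.* Let $r=g-Hx$. Equations (1.3) and (1.4) say that $x=\beta r$ and $\|r\|=\varepsilon^s$. Therefore

$$\beta\varepsilon=\varepsilon^{1-s}\|x\|\le\varepsilon^{1-s}\big(\|\hat x\|+\|x-\hat x\|\big). \tag{2.2}$$

Let $P=I-H^\dagger H$ be the orthogonal projector onto the null space of $H$. Since $H$ is symmetric, $P$ annihilates $\operatorname{range}(H)$, which contains $\hat x$, $\hat g$, and $Hx$. Thus $P(x-\hat x)=\beta Pr=\beta Pe$. Also $H(x-\hat x)=e-r$. Applying $I=H^\dagger H+P$ to $x-\hat x$ gives

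$$x-\hat x=H^\dagger(e-r)+\beta Pe. \tag{2.3}$$

Hence $\|x-\hat x\|\le\|H^\dagger\|(\varepsilon+\varepsilon^s)+\beta\varepsilon$, and inserting (2.2) yields (2.1). The right-hand side of (2.1) is independent of $g$ and tends to zero with $\varepsilon$. □

**Remark 2.1.** Let $H$ be positive semidefinite and $\hat g\ne0$. Then (1.4) is solvable for every $g$ in (1.2) as soon as $\varepsilon<1$ and $\varepsilon+\varepsilon^s<\|\hat g\|$. Indeed, $r=(I+\beta H)^{-1}g$ depends continuously on $\beta$, tends to $g$ as $\beta\searrow0$, and tends to $Pg=Pe$ as $\beta\to\infty$, while $\|Pe\|<\varepsilon^s<\|g\|$. If $\hat g=0$ and $\varepsilon<1$, then $\|r\|\le\|g\|<\varepsilon^s$, so (1.4) has no solution and the assertion is vacuous.

**Remark 2.2.** The two terms in (2.3) explain the two restrictions on $s$. The bound for the first is of order $\varepsilon^s$, and that for the second is of order $\varepsilon^{1-s}$. Both orders are attained in the example that Hoang and Ramm [5, Remark 4] use for $s=1$. Take

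$$H=\operatorname{diag}(1,0),\qquad \hat g=\hat x=[1,0]^T,\qquad e=[0,\varepsilon]^T,$$

and put $\rho=(\varepsilon^{2s}-\varepsilon^2)^{1/2}$. Then $\beta=1/\rho-1$ solves (1.4), and

$$x-\hat x=[-\rho,\ \varepsilon/\rho-\varepsilon]^T.$$

The entries are asymptotic to $-\varepsilon^s$ and $\varepsilon^{1-s}$ as $\varepsilon\searrow0$. The rate $\mathcal O(\varepsilon^{\min\{s,1-s\}})$ in (2.1) therefore cannot be improved in general.

## 3 Operators on a Hilbert space

The proof of Theorem 2.1 applies unchanged to a bounded self-adjoint operator with closed range. If the range is not closed, then $H^\dagger$ is unbounded, and we replace (2.3) by one inner product.

The ingredients of this variant are known. Testing the equation with the error gives inequality (9) of [6], moving $H$ across the inner product is the last step in [8], and approximating $\hat x$ by a vector $Hz$ is the idea behind approximate source conditions [2], [6, Section 4]. Combined with (2.2), they prove convergence directly.

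**Theorem 3.1.** *Let $H$ be a bounded self-adjoint positive semidefinite operator on a real Hilbert space $X$, and let $0<s<1$ and $0<\varepsilon<1$. Assume that $g$, $\beta$, and $x$ satisfy (1.2)–(1.4), and let $\hat x$ be the minimal-norm solution of $H\hat x=\hat g$. Then, for every $z\in X$,*

$$\|x-\hat x\|\le\frac{\|\hat x-Hz\|+\sqrt{(\varepsilon+\varepsilon^s)\|z\|}+\varepsilon^{1-s}\|\hat x\|}{1-\varepsilon^{1-s}}. \tag{3.1}$$

*In particular, (1.5) holds.*

*Proof.* Put $u=x-\hat x$ and $r=g-Hx$. As before, $x=\beta r$, $Hu=e-r$, and (2.2) holds. Thus $u=\beta e-\hat x-\beta Hu$. Since $\langle Hu,u\rangle\ge0$,

$$
\begin{aligned}
\|u\|^2&\le\langle\beta e-\hat x,u\rangle=\langle\beta e-(\hat x-Hz),u\rangle-\langle z,Hu\rangle\\
&\le\big(\beta\varepsilon+\|\hat x-Hz\|\big)\|u\|+(\varepsilon+\varepsilon^s)\|z\|.
\end{aligned}
$$

For nonnegative numbers, $t^2\le at+b$ implies $t\le a+\sqrt b$. This and (2.2) give (3.1).

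The right-hand side of (3.1) is independent of $g$ and tends to $\|\hat x-Hz\|$ as $\varepsilon\searrow0$. This limit can be made arbitrarily small by the choice of $z$, because $\hat x$ is orthogonal to the null space of $H$ and so lies in the closure of its range. □

**Remark 3.1.** The constant $\|H^\dagger\|$ in (2.1) is large when $H$ has tiny nonzero eigenvalues, whereas (3.1) does not contain it. If $\hat x=H\hat z$, then taking $z=\hat z$ gives the rate $\mathcal O(\varepsilon^{\min\{s/2,1-s\}})$, with constants depending only on $\|\hat x\|$ and $\|\hat z\|$. This recovers the dimension-independent rate implicit in the proof in [8].

## 4 Conclusion and discussion

For matrices, the convergence theorem of [8] follows from the identity (2.3) and the triangle inequality. The regularized solution for exact data, the resolvent bounds, and the duality argument of the original proof all drop out, as does the assumption of semidefiniteness. Unlike the proof in [5], ours never has to show that $\beta_\varepsilon\to\infty$ or that the method converges for exact data. Unlike the proof in [6], it needs no preliminary bound on the solutions and no subsequences.

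In Hilbert space, semidefiniteness and one inner product take the place of the bounded pseudo-inverse. Convergence then follows without a source condition, spectral theory, or weak compactness.
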